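\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{\textbf{The Price of Never Shrinking the Batch: Gradient Complexity Bounds for Full-Batch Adaptive Sample Size Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study adaptive sample size methods that evaluate derivatives on the whole active training set and never shrink it. The AdaQN method of Jin and Mokhtari is of this kind, and it uses the Hessians of an initial sample to reach the statistical accuracy of $N$ samples with $\mathcal{O}(N)$ gradients. We ask how many gradients are needed with fewer Hessians, or with none. Consider quadratic losses in dimension $d$, with condition number $\kappa$ and with the Hessian fluctuation parameter of AdaQN bounded by $s\geq2$. For $N\geq\max\{d,\kappa\}$, we prove that the best such method that is given the first $h$ Hessians needs
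\[
N+N\min\Big\{(d\kappa/N)^{1/3},\ (\kappa^2s/N)^{1/5},\ (\kappa/h)^{1/2}\Big\}
\]
gradients in the worst case, up to a factor $\mathcal{O}(\log^3N)$. The lower bound allows randomization and unlimited memory, and the fifth root is attained by a multilevel block quasi-Newton method. Thus, on quadratics, Hessians save at most logarithmic factors in the regime for which AdaQN was analyzed. This fails for self-concordant losses: when $\max\{d,\kappa^2\}\leq N\ll d\sqrt\kappa$, every such method without Hessians needs $\Omega(N(d\sqrt\kappa/N)^{1/3})$ gradients, even for $s=2$.
\end{abstract}

\section{Introduction}

An empirical risk minimization (ERM) problem with $n$ samples needs to be solved only up to its statistical accuracy, and such a solution is a good starting point for the problem with $2n$ samples. Adaptive sample size methods use this fact to solve a sequence of ERM problems on growing subsets of a training set of size $N$ \cite{DLH16}. In many of them every iteration processes the entire active set. This is the case when the subproblems are solved by gradient descent or its accelerated version \cite{MR17}, by limited-memory BFGS \cite{DMKVW18}, or by Newton's method \cite{MDLHR16}. The accelerated solver takes $\mathcal{O}(N\sqrt\kappa)$ gradients, where $\kappa$ is the condition number. Newton's method removes the factor $\sqrt\kappa$ at the price of $\mathcal{O}(N)$ Hessians.

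Jin and Mokhtari \cite{JM21} proposed an intermediate method, AdaQN. It computes the Hessians of the first $m_0$ samples and then takes three BFGS steps after each doubling of the active set, for a total of $6N$ gradients. The guarantee is stated for smooth, strongly convex and self-concordant losses in dimension $d$, in the regime
\begin{equation}\label{regime}
N\gg m_0=\Omega\big(\max\{d,\kappa^2s\log d\}\big),
\end{equation}
where $s$ is an effective rank of the fluctuations of the empirical Hessian. They ask for hard instances, and also which other solvers could finish each subproblem in a number of steps independent of $\kappa$ and $d$.

It is not clear that the initial Hessians are needed. Gradient differences carry curvature information, and they are cheap in the early phases. A method can therefore take very many steps on small samples and remember all of them before it pays for a single large batch. Known lower bounds do not limit this strategy. The finite-sum bounds of \cite{AB15,WS16,AS17} are of order $N$, up to logarithms, once $N\geq\kappa$. The bounds for randomized linear solvers in \cite{BHSW20,DEM26,Sha26} charge all matrix-vector products equally, whereas here even $d$ early products may cost less than one late product.

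In this paper, we determine how far the strategy can go on quadratic losses with $N\geq\max\{d,\kappa\}$. We consider all \emph{expanding-batch methods}, meaning those that query the empirical risks of a nondecreasing sequence of active sets. Theorem~\ref{thm1} gives their optimal gradient cost, up to logarithms, in terms of $N$, $d$, $\kappa$, $s$ and the number $h$ of initial Hessians. Without Hessians, the cost per sample is the smaller of $(d\kappa/N)^{1/3}$ and $(\kappa^2s/N)^{1/5}$, or $1$ if that is larger. This is at most $\kappa^{1/3}$, which improves on the factor $\sqrt\kappa$ of the accelerated solver. It also shows that the quantity $\kappa^2s$ in \eqref{regime} is a real threshold: when $s\leq d/\kappa$, it is the sample size at which a nearly linear cost becomes possible without Hessians.

We then show that non-quadratic losses behave differently. Theorem~\ref{thm2} constructs self-concordant losses that satisfy the assumptions of \cite{JM21} and on which Hessian-free expanding-batch methods lose a power of $\kappa$, even inside the regime \eqref{regime}. On these losses a method cannot tell where to measure the curvature until its batches have become expensive. Table~\ref{tab1} summarizes the results. To our knowledge, these are the first superlinear lower bounds for expanding-batch methods with $N\geq\max\{d,\kappa\}$.

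Our proofs build on several existing ideas. The use of Wishart matrices against adaptive queries is due to \cite{BHSW20}. The residuals of the conjugate gradient method on these matrices were studied in \cite{DT21}; we control the analogous residual for an arbitrary algorithm that has already made linearly many products. Preconditioning by a shifted sample Hessian comes from distributed optimization \cite{ZX15,HXBBM20}. Our algorithm combines the budget allocation of multilevel Monte Carlo \cite{Gil08}, randomized subspace iteration \cite{HMT11} and the block Powell-symmetric-Broyden (PSB) update \cite{Sch83}.

\begin{table}[t]
\caption{Gradient cost of expanding-batch methods. The factor $\tau$ is defined in \eqref{tau}.}\label{tab1}
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Result & Setting & Hessians & Gradients\\
\hline\hline
Accelerated \cite{MR17} & smooth, strongly convex & $0$ & $\mathcal{O}(N\sqrt\kappa)$\\
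\hline
AdaQN \cite{JM21} & self-concordant, regime \eqref{regime} & $m_0$ & $\mathcal{O}(N)$\\
\hline
Theorem~\ref{thm1} & quadratic, $N\geq\max\{d,\kappa\}$ & $h$ & $\tilde\Theta(N+N\tau)$\\
\hline
Theorem~\ref{thm2} & self-concordant, $\max\{d,\kappa^2\}\leq N\ll d\sqrt\kappa$ & $0$ & $\Omega((d\sqrt\kappa N^2)^{1/3})$\\
\hline
\end{tabular}
\end{table}

\section{Problem formulation}

Let $z_1,z_2,\dots$ be independent samples from an unknown distribution, of which the first $N$ form the training set. For a loss $f(w;z)$ with $w\in\R^d$, write
\[
R(w)=\E[f(w;z)],\qquad R_n(w)=\frac1n\sum_{i=1}^nf(w;z_i),
\]
and denote their minimizers by $w^*$ and $w_n^*$. The statistical accuracy of $n$ samples is
\[
V_n:=\E[R_n(w^*)-R_n(w_n^*)].
\]
If the constant $f(w^*;z)$ is subtracted from each loss, then $V_n=\E|R_n(w_n^*)-R(w^*)|$, the quantity used in \cite{JM21}. We write $\|x\|_M^2=x^\top Mx$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices.

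\begin{assumption}\label{as1}
For all $w$ and $z$, we have $I\preceq\nabla^2f(w;z)\preceq\kappa I$.
\end{assumption}

\begin{assumption}\label{as2}
Each loss is self-concordant: it is $C^3$ and $|D^3f[e,e,e]|\leq2(D^2f[e,e])^{3/2}$ at every point and in every direction $e$.
\end{assumption}

\begin{assumption}\label{as3}
For all $w$ and $n$, we have $\E\|\nabla^2R_n(w)-\nabla^2R(w)\|_F\leq\sqrt s\,\E\|\nabla^2R_n(w)-\nabla^2R(w)\|$.
\end{assumption}

The first two are the assumptions of \cite{JM21} with strong convexity constant $1$, and the third says that their parameter is at most $s$. Let $\mathcal{Q}(d,\kappa,s)$ be the class of distributions of quadratic losses $f(w;z)=\frac12w^\top A_zw-b_z^\top w$ with $\E\|b_z\|^2<\infty$ that satisfy Assumptions~\ref{as1} and~\ref{as3}. Assumption~\ref{as2} is automatic for them. For quadratics we write $H_n=\nabla^2R_n$ and $H=\nabla^2R$.

\paragraph{Expanding-batch methods}
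Such a method makes one or more queries $(n_t,w_t,e_t)$ with $1\leq n_1\leq n_2\leq\dots\leq N$, and then outputs a point $\hat w$. The answer to a query is
\[
R_{n_t}(w_t)-R_{n_t}(0),\qquad\nabla R_{n_t}(w_t),\qquad\nabla^2R_{n_t}(w_t)e_t .
\]
We call $n_t$ the \emph{level} of the query. All choices may be adaptive and randomized, the parameters of the class are known, and memory and arithmetic are unrestricted. Line searches and arbitrary quasi-Newton updates are therefore covered. On quadratics, a method \emph{with $h$ Hessians} also receives $A_{z_1},\dots,A_{z_h}$ for free; AdaQN has $h=m_0$. Our upper bounds use only the gradient part of each answer.

\paragraph{Computational cost}
The cost of a method on a class is the supremum of $\E\sum_tn_t$ over the class. For a constant $a\geq1$, let $\mathcal{G}_a(N,d,\kappa,s,h)$ be the infimum of the costs of expanding-batch methods with $h$ Hessians that satisfy
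\begin{equation}\label{acc}
\E[R_N(\hat w)-R_N(w_N^*)]\leq aV_N
\end{equation}
for every distribution in $\mathcal{Q}(d,\kappa,s)$.

\section{Algorithm}

This section concerns quadratic losses, for which $H_nx=\nabla R_n(x)-\nabla R_n(0)$. Our methods use the small samples to build a preconditioner $P$. They first recover the first loss and its minimizer $w_1^*$ with $d+1$ queries at level $1$. After constructing $P$, they run the preconditioned conjugate gradient method (PCG) on $R_N$ from $w_1^*$ until
\begin{equation}\label{stop}
\|\nabla R_N(w)\|^2\leq\frac{\|\nabla R_N(w_1^*)\|^2}{4\kappa^3N}.
\end{equation}

\paragraph{Single-level preconditioner}
The first construction takes
\begin{equation}\label{single}
m=\max\big\{h,\lceil(\kappa N^2/d^2)^{1/3}\rceil\big\},\qquad P=H_m+\frac{10\kappa\log(4d\kappa)}{m}I .
\end{equation}
The matrix $H_m$ is free if $m=h$. Otherwise it is found with $d+1$ queries at level $m$.

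\subsection{Multilevel block quasi-Newton method}

The construction \eqref{single} measures all $d$ directions at the same price, which is wasteful when $s$ is small. The change $H_n-H_{n/2}$ has Frobenius norm at most about $\kappa\sqrt{s/n}$, so at most about $\kappa^2s/(n\delta^2)$ of its eigenvalues exceed $\delta$ in size. Correcting only these directions costs about $\kappa^2s/\delta^2$ gradients, whatever the level $n$ is.

Algorithm~\ref{alg} therefore spends roughly the same budget at every level, with blocks that shrink as the sample grows. Step~5 is the block PSB update. It enforces the secant equations $B_j\Pi=H_{n_j}\Pi$, and it needs only the products of $E$ with a basis of the range of $\Pi$.

\begin{algorithm}[t]
\caption{Multilevel block quasi-Newton method}\label{alg}
\textbf{Parameters:} $J=\lceil\log_2N\rceil$; $\Gamma=\max\{N,(\kappa^2sN^4)^{1/5}\}$; $\delta=14J\kappa\sqrt{s\log(2d)/\Gamma}$; the least odd integer $\nu\geq J\log(6\sqrt d)$.
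\begin{algorithmic}[1]
\STATE Compute $B_0=H_1$ and $w_1^*$ at level $n_0=1$;
\FOR{$j=1,\dots,J$}
\STATE Set $n_j=\min\{2^j,N\}$ and $r_j=1+\lceil\Gamma/n_j\rceil$, and let $E$ be the operator $H_{n_j}-B_{j-1}$;
\STATE If $2r_j>d$, set $\Pi=I$. Otherwise draw a standard Gaussian $\Omega\in\R^{d\times2r_j}$ and let $\Pi$ be the orthogonal projector onto the range of $E^\nu\Omega$;
\STATE Set $B_j=B_{j-1}+\Pi E+E\Pi-\Pi E\Pi$;
\ENDFOR
\STATE Replace the eigenvalues of $B_J$ that are below $1$ by $1$, and add $\delta I$ to obtain $P$;
\STATE Run PCG on $R_N$ from $w_1^*$ with preconditioner $P$ until \eqref{stop} holds.
\end{algorithmic}
\end{algorithm}

\section{Complexity analysis}

We first analyze the two methods and then turn to lower bounds. All proofs are in the appendix. Throughout, $N\geq\max\{d,\kappa,2\}$, $s\geq2$ and $0\leq h\leq N$. We set
\begin{equation}\label{tau}
\tau_d=\Big(\frac{d\kappa}{N}\Big)^{1/3},\quad\tau_s=\Big(\frac{\kappa^2s}{N}\Big)^{1/5},\quad\tau_h=\Big(\frac\kappa h\Big)^{1/2},\quad\tau=\min\{\tau_d,\tau_s,\tau_h\},
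\end{equation}
with $\tau_h=\infty$ if $h=0$. Let $\cond(P^{-1}H_N)$ be the ratio of the extreme eigenvalues of $P^{-1}H_N$.

\begin{proposition}\label{prop1}
For any distribution in $\mathcal{Q}(d,\kappa,s)$, a point satisfying \eqref{stop} satisfies \eqref{acc} with $a=1$. PCG finds such a point with $\mathcal{O}(\cond(P^{-1}H_N)^{1/2}\log N)$ queries.
\end{proposition}

It remains to bound the price and the quality of the preconditioners.

\begin{proposition}\label{prop2}
For any distribution in $\mathcal{Q}(d,\kappa,s)$, the following hold.
\begin{enumerate}
\item[(i)] The preconditioner \eqref{single} costs $\mathcal{O}(N\min\{\tau_d,\tau_h\})$, and
\[
\E\cond(P^{-1}H_N)^{1/2}=\mathcal{O}\big((1+\min\{\tau_d,\tau_h\})\log N\big).
\]
\item[(ii)] The preconditioner of Algorithm~\ref{alg} costs $\mathcal{O}(N(1+\tau_s)\log^3N)$, and
\[
\E\cond(P^{-1}H_N)^{1/2}=\mathcal{O}\big((1+\tau_s)\log N\big).
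\]
\end{enumerate}
\end{proposition}

For the lower bounds we need a matrix on which partial learning does not help. The next proposition gives one with condition number at most $\tau^2$. Even after products with a quarter of all directions, new samples force $\Omega(\tau)$ further products. Here $\tau$ is a free parameter.

\begin{proposition}\label{prop3}
There are absolute constants $c_0,C_0>0$ such that for every $\tau\geq C_0$ and every integer $d_0\geq\tau$, there are an integer $k\geq d_0/\tau$ and a random positive definite $K\in\R^{d_0\times d_0}$ with the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1/2$, $K$ is \emph{good}, meaning that
\[
I\preceq K\preceq\chi I\quad\text{and}\quad\tr K^{-1}\leq k,\qquad\text{where }\chi:=\tau^2/200.
\]
\item[(ii)] Let $1\leq m\leq N$. Independently of $K$, draw $\beta\sim\Nor(0,I/(km))$ and, given $\beta$, independent $b_1,\dots,b_N\sim\Nor(\beta,I/k)$. Suppose a randomized procedure sees $b_1,\dots,b_m$ and makes at most $d_0/4$ adaptive products with $K$. It then sees $\beta,b_{m+1},\dots,b_N$, makes at most $c_0\tau$ more products, and outputs $\hat u$. Then for every $\eta>0$,
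\[
\Prob\big(\|\hat u-K^{-1}\beta\|_K^2\leq\eta/m\big)\leq C_0\eta .
\]
\end{enumerate}
\end{proposition}

To make the early products expensive, we hide $K$ in samples that occur with probability about $\tau^2/\kappa$. A method must then either learn $K$, at cost about $d_0\kappa/\tau^2$, or pay about $N\tau$ in the last phases. Assumption~\ref{as3} permits $d_0\approx\min\{d,s\kappa/\tau^2\}$. Balancing the two costs gives the cube root and the fifth root.

\begin{theorem}\label{thm1}
Let $N\geq\max\{d,\kappa,2\}$, $s\geq2$, $0\leq h\leq N$ and $a\geq1$, and define $\tau$ by \eqref{tau}. Then
\[
c_a\,N(1+\tau)\ \leq\ \mathcal{G}_a(N,d,\kappa,s,h)\ \leq\ C\,N(1+\tau)\log^3N,
\]
where $C$ is absolute and $c_a>0$ depends only on $a$.
\end{theorem}

\begin{remark}\normalfont
Up to powers of $\log N$, Theorem~\ref{thm1} says that a linear cost is possible exactly when $N\geq\min\{d\kappa,\kappa^2s\}$ or $h\geq\kappa$. It also says that the first $\kappa/\min\{\tau_d,\tau_s\}^2$ Hessians bring no polynomial saving. For example, let $N=d=\kappa^{3/2}$ and $h=0$. The optimal cost is $\tilde\Theta(N\kappa^{1/3})$ for $s=d$ and $\tilde\Theta(N\kappa^{1/10})$ for $s=2$.
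\end{remark}

In the regime \eqref{regime} we have $\tau_s=\mathcal{O}(1)$, so Algorithm~\ref{alg} solves quadratic problems with $\mathcal{O}(N\log^3N)$ gradients and no Hessians. Our second theorem shows that this cannot be extended to all losses allowed in \cite{JM21}. Let $\mathcal{S}(d,\kappa)$ be the class of distributions that satisfy Assumptions~\ref{as1}--\ref{as3} with $s=2$, have $\|w^*\|\leq\kappa$, and have $V_n\leq40/n$ for all $n\geq\kappa^2$.

\begin{theorem}\label{thm2}
For every $a\geq1$ there is $c_a>0$ such that the following holds whenever $\max\{d,\kappa^2\}\leq N\leq c_ad\sqrt\kappa$. If an expanding-batch method without Hessians satisfies $\E[R_N(\hat w)-R_N(w_N^*)]\leq a/N$ on $\mathcal{S}(d,\kappa)$, then its cost on this class is at least
\[
c_a\,N\Big(\frac{d\sqrt\kappa}{N}\Big)^{1/3}.
\]
\end{theorem}

\begin{remark}\normalfont
Suppose $d\geq\kappa^2\log d$ and $N$ is a large constant multiple of $d$. This is within the regime \eqref{regime}, where the bound stated for AdaQN is $6N$. For large $\kappa$, Theorem~\ref{thm2} shows that without the initial Hessians the cost is $\Omega(N\kappa^{1/6})$, even if Hessian-vector products on the active set are available.
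\end{remark}

\section{Discussion and future work}

We determined, up to logarithms, the gradient cost of expanding-batch methods on quadratic losses with $N\geq\max\{d,\kappa\}$. We also showed that the initial Hessians of AdaQN cannot be dropped under its own assumptions. The lower bounds apply to any rule for updating, storing or reusing a quasi-Newton matrix.

The restriction to expanding batches is essential. Variance reduced methods such as SVRG \cite{JZ13} return to single samples after each full pass, and need only logarithmically many passes when $N\geq\kappa$. Our results thus give a polynomial separation between these two designs. We count only derivative evaluations, and Algorithm~\ref{alg}, like AdaQN, stores and factors a dense matrix.

Two questions remain. The first is the factor $\log^3N$ in Theorem~\ref{thm1}. The second is the optimal cost for self-concordant losses: we have no upper bound matching Theorem~\ref{thm2}, and we do not claim that its exponent is sharp.

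\appendix
\section*{Appendix}
\section{Proof of the propositions and the theorems}

We begin with three lemmas. The first two collect published results.

\begin{lemma}\label{lem1}
\begin{enumerate}
\item[(a)] \cite[Theorem 6.1.1]{Tro15} Let $Z$ be a sum of independent, centered, symmetric $d\times d$ matrices of norm at most $L$, with $\|\E Z^2\|\leq v$. Then
\[
\Prob(\|Z\|\geq t)\leq2d\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big),\qquad\E\|Z\|\leq\sqrt{2v\log(2d)}+\tfrac13L\log(2d).
\]
\item[(b)] \cite[Corollary 10.10, with oversampling equal to the rank]{HMT11} Let $E$ be a symmetric $d\times d$ matrix, let $2\leq r\leq d/2$, and let $\nu$ be odd. If $\Omega\in\R^{d\times2r}$ is standard Gaussian and $\Pi$ is the orthogonal projector onto the range of $E^\nu\Omega$, then $\E\|(I-\Pi)E\|\leq(6\sqrt d)^{1/\nu}\sigma_{r+1}(E)$.
\end{enumerate}
\end{lemma}

Write $W\sim\mathcal{W}(p,k)$ if $W=G^\top G$ for a standard Gaussian $G\in\R^{(p+k)\times p}$. We use the same notation for operators on a $p$-dimensional subspace, extended by zero.

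\begin{lemma}\label{lem2}
Let $W\sim\mathcal{W}(p,k)$ with $p,k\geq2$, and let $q$ be a fixed unit vector.
\begin{enumerate}
\item[(a)] \cite[Theorem 3.2.10]{Mui82} Write $Wq=Xq+\sqrt Xg$ with $g\perp q$, and put $W'=W-Wqq^\top W/X$. Then $X,g,W'$ are independent, $X$ is chi-squared with $p+k$ degrees of freedom, $g$ is standard Gaussian on $q^\perp$, and $W'\sim\mathcal{W}(p-1,k)$ on $q^\perp$.
\item[(b)] \cite[Theorem 3.2.12]{Mui82} $1/(q^\top W^{-1}q)$ is chi-squared with $k+1$ degrees of freedom.
\item[(c)] \cite[Propositions 10.1 and 10.2]{HMT11} $\E\|W\|^{1/2}\leq2\sqrt{p+k}$, $\E\|W^{-1}\|^{1/2}\leq\mathrm{e}\sqrt{p+k}/k$, and $\E\tr W^{-1}=p/(k-1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem3}
Let $g\sim\Nor(0,I_p)$ with $p\geq5$, and let $y\in\R^p$ and $\alpha\in\R$ not both vanish. Then
\[
\E\|y+\alpha g\|^{-2}\leq\big(\|y\|^2+(p-4)\alpha^2\big)^{-1}.
\]
\end{lemma}

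\begin{proof}
The case $\alpha=0$ is trivial, so by scaling let $\alpha=1$. Integrating $\E\exp(-t\|y+g\|^2)$ over $t>0$ and substituting $u=t/(1+2t)$ gives
\[
\E\|y+g\|^{-2}=\int_0^\infty(1+2t)^{-p/2}\mathrm{e}^{-t\|y\|^2/(1+2t)}dt=\int_0^{1/2}(1-2u)^{p/2-2}\mathrm{e}^{-u\|y\|^2}du .
\]
Now use $1-2u\leq\mathrm{e}^{-2u}$ and extend the integral to $(0,\infty)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

Let $\sigma^2=\E\|\nabla f(w^*;z)\|^2$. Smoothness gives $V_N\geq\E\|\nabla R_N(w^*)\|^2/(2\kappa)=\sigma^2/(2\kappa N)$. Strong convexity gives $\|w_1^*-w^*\|\leq\|\nabla f(w^*;z_1)\|$, so
\[
\E\|\nabla R_N(w_1^*)\|^2\leq2\sigma^2/N+2\kappa^2\sigma^2\leq4\kappa^2\sigma^2 .
\]
Since $R_N(w)-R_N(w_N^*)\leq\frac12\|\nabla R_N(w)\|^2$, a point satisfying \eqref{stop} has expected error at most $\sigma^2/(2\kappa N)\leq V_N$.

Put $\Xi=\cond(P^{-1}H_N)$. After $t$ steps, PCG reduces $\|\nabla R_N\|^2_{H_N^{-1}}$ by a factor of at most $4\exp(-4t/\sqrt\Xi)$ \cite{Gre97}. The factor for $\|\nabla R_N\|^2$ is at most $\kappa$ times this. Each step takes one query and $\kappa\leq N$, so the claim follows.

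\subsection{Proof of Proposition \ref{prop2}}

\emph{Part (i).} Since $N\geq\max\{d,\kappa\}$, we have $1\leq(\kappa N^2/d^2)^{1/3}\leq N$. Hence $m\leq N$ and $\sqrt{\kappa/m}\leq\min\{\tau_d,\tau_h\}$. If $m>h$, then $\tau_d<\tau_h$, and the cost is $(d+1)m\leq4N\tau_d$.

Let $\delta$ be the shift in \eqref{single} and let $M=H+\delta I$. The matrices $Y_i=M^{-1/2}A_{z_i}M^{-1/2}$ satisfy $0\preceq Y_i\preceq(\kappa/\delta)I$ and $\E Y_i^2\preceq(\kappa/\delta)I$. For $n\geq m$, Lemma~\ref{lem1}(a) gives
\[
\Prob\big(\|M^{-1/2}(H_n-H)M^{-1/2}\|\geq\tfrac12\big)\leq2d\exp\Big(-\frac{3n\delta}{28\kappa}\Big)\leq\frac1{2\kappa}.
\]
So, with probability at least $1-1/\kappa$, both $P$ and $H_N+\delta I$ lie between $M/2$ and $3M/2$. In that case $H_N\preceq3P$ and $P\preceq3(1+\delta)H_N$. In all cases $\cond(P^{-1}H_N)\leq\kappa^2$. Therefore $\E\cond(P^{-1}H_N)^{1/2}\leq3\sqrt{1+\delta}+1$, which proves (i).

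\emph{Part (ii).} Level $n_j$ uses at most $1+2r_j(\nu+1)$ queries, and $n_jr_j\leq3\Gamma$. The total cost is $\mathcal{O}(J\nu\Gamma)=\mathcal{O}(\Gamma\log^3N)$, where $\Gamma=N\max\{1,\tau_s\}$.

For all $n$ we have $\E\|H_n-H\|\leq2\kappa\sqrt{\log(2d)/n}$. This follows from Lemma~\ref{lem1}(a) if $n\geq\log(2d)$, and from $\|H_n-H\|\leq\kappa$ otherwise. Let $D_j=H_{n_j}-H_{n_{j-1}}$. Assumption~\ref{as3} and $n_j\leq2n_{j-1}$ imply
\[
\E\|D_j\|_F\leq5\kappa\sqrt{s\log(2d)/n_j}.
\]
Let $\Delta_j=\|H_{n_j}-B_j\|$, so that $\Delta_0=0$. In round $j$ we have $H_{n_j}-B_j=(I-\Pi)E(I-\Pi)$, and Weyl's inequality gives $\sigma_{r_j+1}(E)\leq\Delta_{j-1}+\|D_j\|_F/\sqrt{r_j}$. By Lemma~\ref{lem1}(b), or trivially if $\Pi=I$,
\[
\E\Delta_j\leq\mathrm{e}^{1/J}\Big(\E\Delta_{j-1}+5\kappa\sqrt{s\log(2d)/\Gamma}\Big).
\]
Since $5\mathrm{e}<14$, it follows that $\E\Delta_J\leq\delta$.

The eigenvalues of $B_J$ are at least $1-\Delta_J$, so $\|P-\delta I-H_N\|\leq2\Delta_J$. Using $P\succeq\delta I$ and $H_N\succeq I$, we obtain
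\[
H_N\preceq(1+2\Delta_J/\delta)P,\qquad P\preceq(1+\delta+2\Delta_J)H_N\preceq(1+\delta)(1+2\Delta_J/\delta)H_N .
\]
Thus $\E\cond(P^{-1}H_N)^{1/2}\leq3\sqrt{1+\delta}$. Finally, $\kappa^2s=N\tau_s^5$ gives $\delta\leq14J\sqrt{\log(2d)}\max\{1,\tau_s\}^2$, which proves (ii).

\subsection{Proof of Proposition \ref{prop3}}

Take $C_0=10^6$, $c_0=1/3001$ and $k=\lceil3000d_0/\tau\rceil$. Then $3000\leq k\leq d_0/16$ and $c_0\tau\leq d_0/k\leq\tau/3000$. Define
\[
W\sim\mathcal{W}(d_0,k),\qquad K=\gamma W,\qquad\gamma=\frac{36\mathrm{e}^2(d_0+k)}{k^2}\leq\frac{300d_0}{k^2}.
\]

\emph{Part (i).} By Markov's inequality, with probability at least $1/2$ none of the three random variables in Lemma~\ref{lem2}(c) exceeds six times the stated bound on its mean. In that case $K\succeq I$, $\|K\|\leq(72\mathrm{e}(d_0+k)/k)^2\leq(208d_0/k)^2\leq\chi$, and $\tr K^{-1}\leq6d_0/(\gamma(k-1))\leq k$.

\emph{Part (ii).} Condition on the coins of the procedure, on $b_1,\dots,b_m$, and on $b_i-\beta$ for $i>m$. Then $y:=\sqrt{2km}\,\beta$ is Gaussian with identity covariance and is independent of $W$. The procedure becomes deterministic, and it sees $y$ only in its second stage. Put $x=\gamma\sqrt{2km}\,\hat u$. Then
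\[
\|x-W^{-1}y\|_W^2=2km\gamma\,\|\hat u-K^{-1}\beta\|_K^2\leq\frac{600d_0}{k}\,m\|\hat u-K^{-1}\beta\|_K^2 .
\]
By Markov's inequality, it suffices to prove
\begin{equation}\label{inverse}
\E\|x-W^{-1}y\|_W^{-2}\leq1000k/d_0 .
\end{equation}

Let $t_0=\lfloor d_0/4\rfloor$ and $T=t_0+\lfloor d_0/k\rfloor+1\leq d_0/2$. Add a last product with $x$, orthogonalize the query vectors, and replace redundant or unused queries by arbitrary new directions. We may then assume that the queries $q_1,\dots,q_T$ are orthonormal, that the first $t_0$ of them do not depend on $y$, and that $x$ lies in their span. Let $U_t=\{q_1,\dots,q_t\}^\perp$. Starting from $W_0=W$, define
\[
W_{t-1}q_t=X_tq_t+\sqrt{X_t}\,g_t\ \text{ with }g_t\perp q_t,\qquad l_t=q_t+g_t/\sqrt{X_t},\qquad W_t=W_{t-1}-X_tl_tl_t^\top .
\]
Let $\mathcal{F}_t$ be generated by $y$ and $(X_i,g_i)_{i\leq t}$. Since $Wq_t=\sum_{i\leq t}X_il_il_i^\top q_t$, the vector $q_{t+1}$ is $\mathcal{F}_t$-measurable. Lemma~\ref{lem2}(a) and induction show that, given $\mathcal{F}_t$, we have $W_t\sim\mathcal{W}(d_0-t,k)$ on $U_t$.

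Define the residual $y_t=W_tW^{-1}y\in U_t$. Since $W_t=(I-l_tq_t^\top)W_{t-1}$, we have $y_t=(I-l_tq_t^\top)y_{t-1}$, so $y_t$ is $\mathcal{F}_t$-measurable. We bound its inverse moment in each stage.

The linear map $y\mapsto y_{t_0}$ does not depend on $y$, takes values in $U_{t_0}$, and is the identity on $U_{t_0}$. Given $W$ and the component of $y$ orthogonal to $U_{t_0}$, the vector $y_{t_0}$ is therefore a shifted standard Gaussian on $U_{t_0}$. Lemma~\ref{lem3} gives
\[
\E\|y_{t_0}\|^{-2}\leq(d_0-t_0-4)^{-1}\leq(0.7d_0)^{-1}.
\]

For $t>t_0$, write $y_{t-1}=\alpha q_t+y'$ with $y'\in U_t$, and let $\omega=\alpha^2/\|y_{t-1}\|^2\in[0,1]$. Then $y_t=y'-\alpha g_t/\sqrt{X_t}$. Lemma~\ref{lem3} and the convexity of the reciprocal give
\[
\E\Big[\frac{\|y_{t-1}\|^2}{\|y_t\|^2}\,\Big|\,\mathcal{F}_{t-1},X_t\Big]\leq\Big(1-\omega+\omega\frac{d_0-t-4}{X_t}\Big)^{-1}\leq1-\omega+\omega\frac{X_t}{d_0-t-4}.
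\]
The conditional mean of $X_t$ is $d_0-t+1+k$. So the right-hand side has conditional mean at most $1+(k+5)/(d_0-t-4)\leq1+5k/d_0$. Iterating over $T-t_0\leq d_0/k+1$ steps yields $\E\|y_T\|^{-2}\leq\mathrm{e}^6/(0.7d_0)$.

Finally, $W\succeq W_T$ and $W_Tx=0$, so
\[
\|x-W^{-1}y\|_W^2\geq(W^{-1}y)^\top W_T(W^{-1}y)=y_T^\top W_T^\dagger y_T .
\]
By Lemma~\ref{lem2}(b), the reciprocal of the right-hand side has mean $(k+1)\|y_T\|^{-2}$ given $\mathcal{F}_T$. Since $\mathrm{e}^6(k+1)/0.7\leq1000k$, this proves \eqref{inverse}.

\subsection{Proof of Theorem \ref{thm1}}

The upper bound follows from Propositions~\ref{prop1} and~\ref{prop2} by choosing the preconditioner with the smaller bound. The initial $d+1$ queries cost $\mathcal{O}(N)$, and in both methods the levels never decrease.

For the lower bound we choose three constants in order, each depending only on $a$: a large $M$, a small $\theta$, and a large $\tau_0$. Put $m=\lceil N/M\rceil$, so that $m\leq2N/M$ when $N\geq M$. For quadratics, \eqref{acc} implies
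\begin{equation}\label{dist}
\E\|\hat w-w^*\|_{H_N}^2\leq2\E\|\hat w-w_N^*\|_{H_N}^2+2\E\|w_N^*-w^*\|_{H_N}^2\leq4(a+1)V_N .
\end{equation}

\paragraph{The bound $\Omega(N)$}
This is trivial if $N<M$. Otherwise let $A_z=I$, and let $b_z$ have first coordinate $\Nor(\beta,1)$ and all others zero, where $\beta\sim\Nor(0,1/m)$. Then $V_N=1/(2N)$. By \eqref{dist}, the first coordinate of $\hat w$ is within $2\sqrt{(a+1)/N}$ of $\beta$ with probability at least $1/2$. If the cost were below $m/4$, this would happen with probability at least $1/4$ without any query above level $m$. However, the posterior density of $\beta$ given $m$ samples is at most $\sqrt{m/\pi}$. That probability is thus at most $4\sqrt{(a+1)m/(\pi N)}$, which is below $1/4$ for large $M$.

It remains to show that a cost of at most $\theta N\tau$ is impossible when $\tau\geq\tau_0$. Suppose a method achieves it. Note that $\tau^3\leq\min\{d,\kappa\}$, so $d$, $\kappa$ and $N$ are all large.

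\paragraph{The instance}
Let $d_0=\min\{d-1,\lfloor s\kappa/\tau^2\rfloor\}$. Then $d_0\geq\tau$, and $\tau\leq\min\{\tau_d,\tau_s\}$ gives
\begin{equation}\label{dzero}
d_0\geq\tfrac12\min\{d,s\kappa/\tau^2\}\geq\frac{N\tau^3}{2\kappa}.
\end{equation}
Draw $K$, $\beta$ and $b_i$ as in Proposition~\ref{prop3}, and set $p=\chi/\kappa\leq1/200$. Independently, let $\varepsilon_i$ be Bernoulli with mean $p$ and let $\vartheta_i$ be uniform on $\{1,\kappa\}$. Define
\[
A_{z_i}=\diag\Big(I_{d_0}+\frac{\varepsilon_i}{p}(K-I_{d_0}),\ \vartheta_i,\ I_{d-d_0-1}\Big),\qquad b_{z_i}=(b_i,0).
\]
For fixed $(K,\beta)$ the samples are i.i.d., and $w^*=(K^{-1}\beta,0)$.

Suppose $K$ is good. Assumption~\ref{as1} holds because $1+(\chi-1)/p\leq\kappa$. The first block of $H_n-H$ has mean squared Frobenius norm at most $d_0\chi^2/(pn)=d_0\chi\kappa/n\leq s\kappa^2/(200n)$. By Khintchine's inequality with constant $1/\sqrt2$, the next diagonal entry has mean absolute value at least $(\kappa-1)/\sqrt{8n}\geq\kappa/(3\sqrt n)$. Hence
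\[
\frac{\E\|H_n-H\|_F}{\E\|H_n-H\|}\leq1+3\sqrt{s/200}\leq\sqrt s,
\]
since $s\geq2$. So the distribution belongs to $\mathcal{Q}(d,\kappa,s)$.

\paragraph{The output is close to $K^{-1}\beta$}
Fix a good $K$. Let $\rho=\sum_{i\leq N}\varepsilon_i/(Np)$. Since $Np\geq\chi$, we have $\E(\rho-1)^2\leq1/\chi$, and Chernoff's bound gives $\Prob(\rho<1/2)\leq\mathrm{e}^{-\chi/8}$. The first block of $H_N$ is $I+\rho(K-I)\succeq K/\phi$, where $\phi=2$ if $\rho\geq1/2$ and $\phi=\chi$ otherwise. Moreover,
\[
\E\phi\leq2+\chi\mathrm{e}^{-\chi/8}\leq5,\qquad\E[\phi(\rho-1)^2]\leq2/\chi+\chi\mathrm{e}^{-\chi/8}\leq37/\chi .
\]
The only nonzero block of $\nabla R_N(w^*)$ is $(\rho-1)(I-K^{-1})\beta-(\bar b_N-\beta)$, where $\bar b_N$ is the mean of $b_1,\dots,b_N$. Its second term is centered and independent of $(\rho,\beta)$. We have $V_N=\frac12\E\|\nabla R_N(w^*)\|^2_{H_N^{-1}}$ and $\|(I-K^{-1})\beta\|_{K^{-1}}\leq\|\beta\|_{K^{-1}}$. Averaging over $\beta$ therefore gives
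\[
\E_\beta V_N\leq\frac52\cdot\frac{\tr K^{-1}}{kN}+\frac{37}{2\chi}\cdot\frac{\tr K^{-1}}{km}\leq\frac3N+\frac{19}{\chi m}.
\]
Let $\hat u$ be the first block of $\hat w$. Apply Markov's inequality to \eqref{dist}, and use $\Prob(\rho<1/2)\leq0.01$. With probability at least $0.98$,
\begin{equation}\label{close}
\|\hat u-K^{-1}\beta\|_K^2\leq\eta/m,\qquad\eta=800(a+1)(6/M+19/\chi).
\end{equation}

\paragraph{The method makes few products with $K$}
We simulate the method by a procedure as in Proposition~\ref{prop3}(ii), whose coins include all $\varepsilon_i$ and $\vartheta_i$. Each query can be answered with at most two products with $K$. The queries at levels $n\leq m$ come first and involve only $b_1,\dots,b_m$. They form the first stage, and the remaining queries form the second.

Let $n_*=\lfloor1/(100p)\rfloor$. Since $h\leq\kappa/\tau^2=1/(200p)$, we have $h\leq n_*$. The event $\mathcal{A}=\{\varepsilon_1=\dots=\varepsilon_{n_*}=0\}$ has probability at least $0.99$. On $\mathcal{A}$, neither the free Hessians nor the queries at levels $n\leq n_*$ involve $K$.

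For good $K$, the realized cost is at most $\mathcal{T}:=100\theta N\tau$ with probability at least $0.99$. If this holds and $\mathcal{A}$ occurs, then by \eqref{dzero} the numbers of products in the two stages are at most
\[
200p\mathcal{T}=100\theta N\tau^3/\kappa\leq200\theta d_0\qquad\text{and}\qquad2\mathcal{T}/m\leq200\theta M\tau .
\]
For small $\theta$, these are at most $d_0/4$ and $c_0\tau$.

The procedure stops and outputs $0$ if $\mathcal{A}$ fails, if the cost or either product budget would be exceeded, or if the method is undefined on the answers received. It is then admissible for every $K$, and it achieves \eqref{close} with probability at least $\frac12\cdot0.96$. For large $M$ and $\tau_0$ we have $C_0\eta<0.48$, which contradicts Proposition~\ref{prop3}(ii).

\subsection{Proof of Theorem \ref{thm2}}

In this proof $\tau=(d\sqrt\kappa/N)^{1/3}$, so that $\tau\leq\kappa^{1/6}$. As before, we choose a large $M$, a small $\theta$ and a large $\tau_0$, and put $m=\lceil N/M\rceil$. Taking $c_a$ small ensures $\tau\geq\tau_0$. Suppose a method has the required accuracy and cost at most $\theta N\tau$. We apply Proposition~\ref{prop3} with $d_0=d-2\geq\max\{\tau,d/2\}$, and set
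\[
w=(v,u)\in\R^2\times\R^{d_0},\qquad p=\tau^2/\sqrt\kappa,\qquad\lambda=\kappa p,\qquad\Lambda=(50\chi)^2=\tau^4/16 .
\]

\paragraph{The instance}
We place an independent hard matrix near each point of the lattice $\mathbb{L}=\tau^2\mathbb{Z}^2$. For $\alpha\in\mathbb{L}$, let $K_\alpha$ be an independent copy of $K$, replaced by $I$ if it is not good. Let $\psi\in C^3(\R)$ vanish on $(-\infty,0]$, with $\psi''(t)=2\sin^2(\pi t)$ on $[0,1]$ and $\psi''=0$ elsewhere. Then $0\leq\psi'\leq1$, $\psi'=1$ on $[1,\infty)$, and $|\psi'''|\leq9\sqrt{\psi''}$. Define
\[
Q_\alpha=\diag(I_2,\,2\chi I-K_\alpha),\qquad F(w)=\chi\|u\|^2+\Lambda\sum_{\alpha\in\mathbb{L}}\psi\Big(2-\frac{\|w-(\alpha,0)\|_{Q_\alpha}^2}{2\Lambda}\Big).
\]
The term indexed by $\alpha$ vanishes unless $\|v-\alpha\|<2\sqrt\Lambda=\tau^2/2$. So at most one term is active at any point.

Independently of the matrices, draw $v^*\in\mathbb{L}$ with probability proportional to $\exp(-\|v^*\|^2/(2\lambda))$, and draw $\beta$ and $b_i$ as in Proposition~\ref{prop3}. Given these, let $\xi_i\sim\Nor(v^*,\lambda I_2)$ and $\varepsilon_i\sim\mathrm{Bernoulli}(p)$ be independent. The losses are
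\[
f(w;z_i)=F(w)+\|v-\xi_i\|^2+\frac{\varepsilon_i\kappa}{4}\|v-v^*\|^2-b_i^\top u .
\]
They are i.i.d.\ given the matrices, $v^*$ and $\beta$. Let $\mathcal{E}$ be the event that the copy of $K$ at $v^*$ is good, $\|\beta\|\leq1$, and $\|v^*\|_\infty\leq\kappa/2$. We have $\E\|\beta\|^2\leq\tau/m\leq M\tau/\kappa^2$ and $\lambda\leq\kappa^{5/6}$. Hence $\Prob(\mathcal{E})\geq0.49$ for large $\tau_0$.

\paragraph{Assumptions \ref{as1}--\ref{as3} hold}
Where no term of the sum is active, the sum has vanishing derivatives up to order three, and the conditions of Assumptions~\ref{as1} and~\ref{as2} are immediate. Suppose the term $\alpha$ is active. For a unit vector $e$, put $g=-e^\top Q_\alpha(w-(\alpha,0))/\sqrt\Lambda$. Since $0\preceq Q_\alpha\preceq2\chi I$ and $\|w-(\alpha,0)\|^2_{Q_\alpha}\leq4\Lambda$, we have $g^2\leq8\chi$. Differentiating gives
\[
D^2f[e,e]=e^\top\big(\diag((2+\varepsilon_i\kappa/2)I_2,\,2\chi I)-\psi'Q_\alpha\big)e+\psi''g^2 .
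\]
This lies between $1+\psi''g^2$ and $\kappa/2+18\chi\leq\kappa$, which is Assumption~\ref{as1}. Also,
\[
|D^3f[e,e,e]|=\frac{|\psi'''g^3-3\psi''g\,e^\top Q_\alpha e|}{\sqrt\Lambda}\leq\frac{(72+6\sqrt2)\chi}{50\chi}\sqrt{\psi''g^2}\leq2(D^2f[e,e])^{3/2},
\]
which is Assumption~\ref{as2}. Finally, $\nabla^2R_n-\nabla^2R$ is a multiple of $\diag(I_2,0)$, so Assumption~\ref{as3} holds with $s=2$.

\paragraph{The statistical accuracy}
Fix an instance in $\mathcal{E}$ and write $K=K_{v^*}$. Let $\mathcal{B}$ be the ball of radius $3$ around $(v^*,0)$. On $\mathcal{B}$ the argument of $\psi$ in the term $v^*$ exceeds $1$, so $F=\frac12u^\top Ku-\frac12\|v-v^*\|^2$ up to a constant. It follows that $w^*=(v^*,K^{-1}\beta)$, which is within distance $1$ of the center of $\mathcal{B}$ and has norm at most $\kappa$. On $\mathcal{B}$ the risk $R_n$ is quadratic. With bars denoting sample means, its Hessian and its gradient at $w^*$ are
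\[
H_n=\diag\big((1+\kappa\bar\varepsilon_n/2)I_2,\,K\big),\qquad\zeta=\big(2(v^*-\bar\xi_n),\ \beta-\bar b_n\big).
\]
If $\|\zeta\|\leq1$, then $w_n^*=w^*-H_n^{-1}\zeta$ lies inside $\mathcal{B}$, and $R_n(w^*)-R_n(w_n^*)=\frac12\|\zeta\|^2_{H_n^{-1}}$. Otherwise strong convexity bounds this difference by $\frac12\|\zeta\|^2\leq\frac12\|\zeta\|^4$.

Let $n\geq\kappa^2$. The vector $\zeta$ is a centered Gaussian independent of $\bar\varepsilon_n$, and $\E\|\zeta\|^2\leq(8\lambda+\tau)/n\leq\kappa/n$. So $\E\|\zeta\|^4\leq3\kappa^2/n^2\leq3/n$. Chebyshev's inequality gives $\E(1+\kappa\bar\varepsilon_n/2)^{-1}\leq4/\lambda+4/(np)\leq8/\lambda$. Therefore
\[
V_n\leq\frac12\Big(\frac{8\lambda}n\cdot\frac8\lambda+\frac{\tr K^{-1}}{kn}+\frac3n\Big)\leq\frac{34}n,
\]
and the instance belongs to $\mathcal{S}(d,\kappa)$.

With probability at least $0.99$, the suboptimalities of $\hat w$ and $w^*$ for $R_N$ sum to at most $100(a+34)/N\leq1/2$. By strong convexity, both points are then within distance $1$ of $w_N^*$, so all three lie in $\mathcal{B}$. As in \eqref{dist}, the $u$-part of $\hat w$ then satisfies
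\begin{equation}\label{close2}
\|\hat u-K^{-1}\beta\|_K^2\leq400(a+34)/N\leq\eta/m,\qquad\eta=800(a+34)/M .
\end{equation}

\paragraph{Few cheap queries reach the relevant matrix}
Stop the method before its cost exceeds $\mathcal{T}=100\theta N\tau$. For an instance in $\mathcal{E}$, this changes the run with probability at most $0.01$. Call a query a \emph{hit} if $\|v-v^*\|<\tau^2/2$. A hit can be answered with two products with $K_{v^*}$, and other queries need none.

We count the hits of the stopped method under the full prior, without conditioning on $\mathcal{E}$. Let $n_*=\lfloor1/(100p)\rfloor$ and $\mathcal{A}=\{\varepsilon_1=\dots=\varepsilon_{n_*}=0\}$, so that $\Prob(\mathcal{A})\geq0.99$. Condition on $\mathcal{A}$ and fix $n\leq n_*$. Because levels never decrease, the number and positions of the queries at level $n$ are determined by $\xi_1,\dots,\xi_n$, the matrices, the $b_i$ and the method's coins. Given all these, $v^*$ has weights on $\mathbb{L}$ proportional to $\exp(-\|v^*-\bar v\|^2/(2\varsigma^2))$, for some $\bar v\in\R^2$ and $\varsigma^2=\lambda/(n+1)$.

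The two coordinates of this posterior are independent, and each has atoms of mass at most $\sqrt{\mathrm{e}}\,\tau^2/\varsigma$. This is trivial if $\varsigma<\tau^2$. Otherwise at least $\varsigma/\tau^2$ lattice values lie within $\varsigma$ of the center, and each has weight at least $\mathrm{e}^{-1/2}$, while no weight exceeds $1$. A query at level $n$ is therefore a hit with conditional probability at most
\[
\mathrm{e}\,\tau^4(n+1)/\lambda=\mathrm{e}\,p(n+1)\leq6pn .
\]
Summing over queries and levels, the expected number of hits at levels $n\leq n_*$ is at most $6p\mathcal{T}$. There are at most $100p\mathcal{T}$ queries at higher levels. By Markov's inequality and $\Prob(\mathcal{A})\geq0.99$, with probability at least $0.98$ the total number of hits is at most
\[
700p\mathcal{T}=7\cdot10^4\,\theta d .
\]
In addition, at most $\mathcal{T}/m\leq100\theta M\tau$ queries have level above $m$.

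\paragraph{Conclusion}
Consider the procedure that draws $v^*$, the $\xi_i$, the $\varepsilon_i$ and the $K_\alpha$ with $\alpha\neq v^*$ from its own coins, and places the unknown matrix of Proposition~\ref{prop3} at $v^*$. It simulates the stopped method, with the levels $n\leq m$ as its first stage. It outputs $0$ if either product budget would be exceeded or if the method is undefined. When the unknown matrix is good, its answers agree with the instance above.

For small $\theta$, the two counts just obtained keep the procedure within both budgets. It therefore achieves \eqref{close2} with probability at least $0.49-0.01-0.01-0.02=0.45$. For large $M$ we have $C_0\eta<0.45$, which contradicts Proposition~\ref{prop3}(ii) and completes the proof.

\end{document}
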